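# On the Alternative Relaying Diamond Channel with Conferencing Links When the Source Does Not Know the Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two half-duplex relays listen in turn on a known schedule, finite link rates let decode-and-forward (DF) deliver the full capacity of the first hop. This paper shows that the source's knowledge of the schedule is essential. We consider the Gaussian diamond channel with any number of relays, whose first-hop gains follow independent finite-valued states with periodic statistics. The states are known to every node except the source. Among codes with bounded decoding delay, or with a bounded number of conferencing rounds, the full-cooperation capacity of the first hop is attainable at finite link rates if and only if, in each slot, at most one relay has a positive probability of hearing the source. In particular, it is unattainable for two relays that alternate at random, although no symbol is heard twice. For random alternation with one-side conferencing from the strictly weaker relay to the stronger one, which alone serves the destination, we determine the gap to full cooperation within a constant factor, with no restriction on delay. Two-side conferencing with both unbounded delay and unboundedly many rounds remains open.

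## I. Introduction

Relay cooperation lets separate receivers act, at least in part, as one antenna array. The diamond channel [2], in which a source reaches its destination only through parallel relays, is the basic model of such cooperation. Its half-duplex version was studied in [3], [4], where the alternative relaying strategy lets one relay listen while the other transmits.

Out-of-band conferencing links were introduced for the multiple access channel in [5], and were added to the diamond channel in [6]. Huang and Cui [1] combined them with alternative relaying. They showed that DF, with a decoding delay of a few slots, meets the cut-set bound at finite conferencing rates, and that one-side conferencing suffices for DF.

The question of how much cooperation is enough goes back to Cover [7]. For a Gaussian relay and a destination that both hear every symbol, Wu, Barnes, and Özgür [8] proved that no finite one-way link attains full cooperation. A transport proof was given in [9], and discrete channels were treated in [10], [11]. Outer bounds for bidirectional conferencing decoders and for the primitive diamond channel appear in [12] and [13], respectively.

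These results suggest that the obstacle is the combining of two noisy copies of one symbol, which alternative relaying avoids. However, the source in [1] also knows which relay will hear each symbol. If the listener is selected by blockage, or by a switching pattern that is not reported to the source, each symbol is still heard only once. For this random alternation, the cut-set bound permits full cooperation at the same finite rate as for a known schedule. So does the strengthened bound of El Gamal, Gohari, and Nair [11, Proposition 1]; see Remark 4.1.

We show that these bounds are not tight. The results are as follows.

1. For any number of relays and any finite-state memoryless gains with periodic statistics, we determine when finite link rates attain full cooperation under a bounded delay or a bounded number of rounds. This happens exactly when each slot has at most one possible listener (Theorem 3.1 and Proposition 3.2). The converse allows arbitrary codes and two-side conferencing. It gives a positive gap, but not an explicit one.

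2. Suppose that two relays alternate at random, the strictly weaker one listens with probability $q$ and confers one way at rate $C_{12}$, and the other serves the destination. Then the gap is $\Theta(e^{-2C_{12}/q})$, and compress-and-forward (CF) attains this order (Theorem 4.1).

The main tool is the I-MMSE relation [14]. We also draw on three known ideas: good codes resemble independent inputs just below their threshold [15], the area theorem treats a symbol through its posterior law given all other observations [16], and converses can use auxiliary receivers [17]. The new step is an induction over the conferencing rounds. A finite-rate conference must miss some fine scale of each relay's observation. Since the source does not know the schedule, the loss at one relay prevents the other from exploiting the code, even on its own symbols.

Section II gives the model. Sections III and IV treat two-side and one-side conferencing, Section V evaluates the bounds, and Section VI concludes.

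*Notation:* Logarithms are natural, and $\mathcal C(x)=\frac12\log(1+x)$. For a random vector $V$, $\|V\|^2=\mathbb E|V|^2$ and $\operatorname{mmse}(V|W)=\|V-\mathbb E[V|W]\|^2$.

## II. System Model

The network has one source, $N$ relays, and one destination, with no direct link and no feedback to the source. A slot contains $n$ symbols, and a symbol consists of $b$ real channel uses. The integer $b$ is fixed. Taking $b=2$ gives complex symbols, and larger $b$ models slower switching.

Each symbol has a state from a finite set. The states are independent of one another and of the messages. In slot $k$ they have law $\pi_k$, which is periodic in $k$ with period $\nu$. When the source sends $X_i\in\mathbb R^b$ in state $S_i$, relay $l$ receives
$$Y_{l,i}=\sqrt{\gamma_l(S_i)}\,X_i+Z_{l,i},\tag{1}$$
where the noises are independent standard Gaussian vectors. A relay that is not listening has signal-to-noise ratio (SNR) $\gamma_l(s)=0$. The expected source energy is at most $nb$ per slot. The relays and the destination know all the states, while the source knows only their laws.

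The conferencing links and the relay-to-destination links are noiseless, with finite rates $C_{ll'}$ and $C_{lD}$ per channel use. Their sum is denoted by $C_\Sigma$. Remark 3.1 covers a Gaussian second hop.

With $\Gamma(s)=\sum_l\gamma_l(s)$, the full-cooperation capacity of the first hop is
$$C_{\rm coop}=\frac1\nu\sum_{k=1}^{\nu}C_k,\qquad C_k=\sum_s\pi_k(s)\,\mathcal C(\Gamma(s)).\tag{2}$$
Relay $l$ is a *possible listener* in slot $k$ if $\gamma_l(s)>0$ for some $s$ with $\pi_k(s)>0$. The schedule of [1], with equal slots, has $\nu=2$ and one possible listener per slot. *Random alternation* has $N=2$, $\nu=1$, and two states: with probability $q\in(0,1)$ only relay 1 listens, at SNR $\gamma_1>0$, and otherwise only relay 2 listens, at SNR $\gamma_2>0$.

We consider two classes of deterministic codes.

1. *Delay $d$:* Independent uniform messages $w_1,\dots,w_L$ are given to the source at the starts of slots $1,\dots,L$. The source may code across slots $1,\dots,L+d$. What a relay sends in a slot is a function of the states and of what it received in earlier slots. Message $w_k$ is decoded at the end of slot $k+d$. Both conferencing strategies of [1] have bounded delay in this sense.

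2. *$r$ rounds:* One uniform message is sent over $L$ slots. The relays then use their links in $r$ successive rounds, with each link carrying at most $nbL$ times its rate in total. The destination decodes at the end.

A rate $R$ is achievable if, for arbitrarily large $L$, there are codes that carry at least $nbLR$ nats with error probability tending to zero as $n\to\infty$. The corresponding capacities are $C^{\rm del}_d$ and $C^{\rm rnd}_r$.

If the conferencing links form no directed cycle, the relays can act in topological order. Every code, whatever its delay, is then an $N$-round code. This includes one-side conferencing between two relays.

## III. Two-Side Conferencing

We first reduce the capacity upper bound to a two-party inequality. We then prove that inequality and give the matching achievability result.

### A. Capacity Upper Bound

**Theorem 3.1.** *Suppose that some slot has at least two possible listeners. Then, for all finite link rates and all finite $d$ and $r$,*
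$$C^{\rm del}_d<C_{\rm coop}\qquad\text{and}\qquad C^{\rm rnd}_r<C_{\rm coop}.$$

The two-party setting is as follows. Take (1) with $N=2$ and states that are i.i.d. with law $\pi$. Assume that there are states $s_1,s_2$, possibly equal, with $\pi(s_l)\gamma_l(s_l)>0$ for $l=1,2$. Let $C_\pi=\sum_s\pi(s)\mathcal C(\Gamma(s))$.

The input $X\in\mathbb R^{nb}$ takes finitely many values and satisfies $\|X\|^2\le nb$. Both parties know the states $S$ and some side information $U$. The pair $(X,U)$ is arbitrary, but independent of the states and the noises. Write $Y=(Y_1,Y_2)$.

In a *protocol with $J$ steps*, the parties speak in turn. If party $l$ speaks at step $j$, its message is generated from $(S,U,Y_l,T_{j-1})$ and fresh randomness. Here $T_j$ denotes the first $j$ messages.

**Proposition 3.1.** *For all finite $A$ and $J$ there is $\delta>0$, depending only on $(\pi,\gamma_1,\gamma_2,b,A,J)$, such that for every $n$, every $(X,U)$, and every protocol with $I(Y;T_J|S,U)\le An$,*
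$$\big[nbC_\pi-I(X;Y|S,U)\big]+H(X|S,U,T_J)\ge\delta n.\tag{3}$$

*Proof of Theorem 3.1:* Choose a residue class modulo $\nu$ whose slots have at least two possible listeners, and call these slots *marked*. Let party 1 be one possible listener, and let party 2 consist of all the other relays. A state-dependent rotation turns the observations of party 2 into one observation at the summed SNR, together with independent noise. We include that noise in $U$. Let $S$ denote all the states. Those outside the block under study also belong to $U$.

Consider a code with delay $d$. Write $X^{(j)},Y^{(j)}$ for the input and the observations in slot $j$, and set
$$D_j=nbC_j-I(X^{(j)};Y^{(j)}|S,Y^{(1)},\dots,Y^{(j-1)})\ge0.$$
Fano's inequality gives
$$nbLR\le\sum_{j=1}^{L+d}(nbC_j-D_j)+o(n).\tag{4}$$

Fix a marked slot $k\le L$, and let $U$ contain all $Y^{(j)}$ with $j\le k+d$ and $j\ne k$. Since there is no feedback, $(X^{(k)},U)$ is independent of the states and noises of slot $k$. The chain rule gives
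$$h(Y^{(k)}|S,U)\ge\sum_{j=k}^{k+d}h(Y^{(j)}|S,Y^{(1)},\dots,Y^{(j-1)})-\sum_{j=k+1}^{k+d}h(Y^{(j)}|S).$$
By the Gaussian entropy bound, the bracket in (3) is therefore at most $D_k+\dots+D_{k+d}$.

The link messages of slots $1,\dots,k$ are functions of $(S,U)$. Those of slots $k+1,\dots,k+d$ form a protocol with $2d$ steps and entropy at most $nbdC_\Sigma$. Together they determine the estimates of $w_1,\dots,w_k$. Since $X^{(k)}$ is a function of these messages, the entropy in (3) is $o(n)$. Hence
$$D_k+\dots+D_{k+d}\ge\delta n-o(n),$$
where $\delta$ does not depend on $k$ or $L$. Summing over the marked slots and using (4) gives $R\le C_{\rm coop}-\delta/(b\nu(d+1))$.

For an $r$-round code with $L\ge\nu$, apply (3) to the $n'\ge n\lfloor L/\nu\rfloor$ marked symbols. Put the other observations in $U$, and take $J=2r$ and $A=2\nu bC_\Sigma$. The entropy in (3) is again $o(n)$. The chain rule then gives $R\le C_{\rm coop}-\delta/(b\nu)$. ∎

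**Remark 3.1.** Theorem 3.1 also holds if the destination receives a linear combination of power-limited relay signals in Gaussian noise. Split that noise into $N$ independent equal parts, and give the destination the $N$ noisy signals separately. Each is a randomized message that adds at most the capacity of a Gaussian channel to $I(Y;T_J|S,U)$. Second-hop noises of earlier slots are placed in $U$. Only the value of $A$ changes.

### B. Proof of Proposition 3.1

Suppose that the proposition fails. Then there is a sequence of instances along which
$$I(X;Y|S,U)=nbC_\pi-o(n),\qquad H(X|S,U,T_J)=o(n).\tag{5}$$
Here $o(n)$ denotes a quantity whose ratio to $n$ tends to zero along the sequence. Since $I(X;Y|S,U)\le nb\,\mathbb E\,\mathcal C(\Gamma\|X\|^2/(nb))$, we also have $\|X\|^2=nb-o(n)$.

*1) Definitions:* Let $E_l=\{i:S_i=s_l\}$, and let $V_l$ be the restriction of $Y_l$ to $E_l$. Put $V_l^t=V_l+B_l(t)$, where $B_1,B_2$ are standard Brownian motions independent of everything else. Let $O(t_1,t_2)$ be $(S,U,Y)$ with $V_1,V_2$ replaced by $V_1^{t_1},V_2^{t_2}$. In particular, $O(t,0)$ contains everything that party 2 observes.

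Define the error of the symbol-by-symbol linear estimator,
$$\xi_i=X_i-\frac{\sqrt{\gamma_1(S_i)}\,Y_{1,i}+\sqrt{\gamma_2(S_i)}\,Y_{2,i}}{1+\Gamma(S_i)}.$$
It satisfies $\|\xi\|^2\le\Lambda$, where $\Lambda=nb\,\mathbb E[1/(1+\Gamma)]$. For an observation $W$, define its *excess* by
$$\mathcal E(W)=\|\mathbb E[\xi|W]\|^2.$$
For an i.i.d. standard Gaussian input, $\xi$ is independent of $Y$ given $S$. The excess thus measures how much $W$ gains from the structure of the code. By Jensen's inequality, $\mathcal E(W')\le\mathcal E(W)$ whenever $\xi-W-W'$ is a Markov chain.

We use the I-MMSE relation [14] in the following form. Suppose that a square-integrable vector is observed in independent unit Gaussian noise, with arbitrary side information. Then the derivative of the mutual information with respect to the SNR of a component is half the MMSE of that component. Consequently, a further independent observation of $V$ at SNR $\sigma$ adds at most $\frac\sigma2\operatorname{mmse}(V|W)$ to the information in $W$.

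*2) Exchanging SNR between states:* Let $\mu$ be a law on $\mathbb R^b$ with finite second moment. For $X_0\sim\mu$ and $Y_0=\sqrt\gamma X_0+Z$, put
$$v_\gamma(\mu)=\Big\|\mathbb E[X_0|Y_0]-\frac{\sqrt\gamma}{1+\gamma}Y_0\Big\|^2.$$
By orthogonality,
$$\operatorname{mmse}(X_0|Y_0)=\frac{\|X_0\|^2+b\gamma}{(1+\gamma)^2}-v_\gamma(\mu).\tag{6}$$

**Lemma 3.1.** *For $0<\gamma_-\le\gamma_+$ and $\epsilon>0$, there is $K>0$ such that $v_{\gamma'}(\mu)\le Kv_\gamma(\mu)+\epsilon$ for all $\mu$, all $\gamma\in[\gamma_-,\gamma_+]$, and all $\gamma'\in[0,\gamma_+]$.*

*Proof:* See Appendix A. ∎

The next lemma uses the source's ignorance of the schedule. It says that once party 1 is slightly degraded, a weak further observation of the whole input is almost as informative as it would be for an uncoded Gaussian input.

**Lemma 3.2.** *For every $\epsilon>0$ there is $\kappa\in(0,1]$ with the following property. For each fixed $t\in(0,1]$, an independent observation $\hat Y=\sqrt{\kappa t}\,X+\hat Z$ satisfies*
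$$I(X;\hat Y|O(t,0))\ge\frac{\kappa t}2\big(\Lambda-(\epsilon+bt)n\big)-o(n).\tag{7}$$

*Proof:* Write $\gamma_*=\gamma_1(s_1)$ and $\pi_*=\pi(s_1)$. Take $K$ from Lemma 3.1 with $\gamma_-=\gamma_*/2$ and $\gamma_+=1+\max_s\Gamma(s)$. Set $\kappa=\min\{1,\pi_*\gamma_*/(4K)\}$.

For $0\le u\le t$, observe $O(u,0)$ together with an independent observation of $X$ at SNR $\kappa u$. Let $f(u)$ be the resulting information about $X$, given $(S,U)$. A symbol in state $s$ is observed at total SNR
$$\Gamma_u(s)=\Gamma(s)+\kappa u-\mathbf 1\{s=s_1\}\frac{\gamma_*u}{1+u}.$$

Let $\mu_i$ be the conditional law of $X_i$ given $U$ and the states and observations of all the other symbols. The pair $(X_i,\mu_i)$ is independent of $S_i$. The I-MMSE relation and (6) therefore give
$$f'(u)=\frac12\sum_s\pi(s)\,\partial_u\Gamma_u(s)\left[\frac{\|X\|^2+nb\Gamma_u(s)}{(1+\Gamma_u(s))^2}-\sum_{i=1}^n\mathbb E\,v_{\Gamma_u(s)}(\mu_i)\right].$$
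Since $\Gamma_u(s_1)\ge\gamma_*/2$, Lemma 3.1 gives, for every $\mu$,
$$-\sum_s\pi(s)\,\partial_u\Gamma_u(s)\,v_{\Gamma_u(s)}(\mu)\ge\Big(\frac{\pi_*\gamma_*}4-\kappa K\Big)v_{\Gamma_u(s_1)}(\mu)-\kappa\epsilon\ge-\kappa\epsilon.$$
Integrating in $u$, and using (5) and $\|X\|^2=nb-o(n)$, we obtain
$$f(t)\ge nb\,\mathbb E\,\mathcal C(\Gamma_t)-\kappa t\epsilon n/2-o(n).$$

On the other hand, $I(X;O(t,0)|S,U)\le nb\,\mathbb E\,\mathcal C(\Gamma_t-\kappa t)$. Subtracting proves (7), because
$$\mathcal C(\Gamma_t)-\mathcal C(\Gamma_t-\kappa t)\ge\frac{\kappa t}{2(1+\Gamma+t)}\ge\frac{\kappa t}2\Big(\frac1{1+\Gamma}-t\Big).\qquad∎$$

*3) A scale that the conference misses:* Call $T=T_j$ *blind* if
$$\mathcal E(O(t_1,t_2),T)=o(n)\quad\text{for all fixed }t_1,t_2>0.$$
Degrading party 1 by $t$ removes information of order $tn$. At some scale, a blind transcript restores almost none of it.

**Lemma 3.3.** *Let $T$ be blind. For all $\eta,t_0>0$ there is a finite set $\mathcal T\subset(0,t_0]$ such that every sufficiently late instance in the sequence has some $t\in\mathcal T$ with*
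$$I(X;T|O(t,0))\le\eta tn.\tag{8}$$

*Proof:* See Appendix B. ∎

**Lemma 3.4.** *Let $T$ be empty or blind. Then $\liminf H(X|S,U,T)/n>0$, and for every fixed $t_*>0$,*
$$\mathcal E(O(t_*,0),T)=o(n),\qquad \mathcal E(O(0,t_*),T)=o(n).\tag{9}$$

*Proof:* Fix $\epsilon\in(0,1)$ and $0<t_0\le\min\{t_*,\epsilon^2\}$. Take $\kappa$ from Lemma 3.2. Choose $t\le t_0$ that satisfies (8) with $\eta=\epsilon\kappa/2$. If $T$ is empty, take $t=t_0$. Since $t$ ranges over a finite set, the $o(n)$ term in (7) is uniform in this choice.

Let $W=(O(t,0),T)$. The chain rule gives
$$I(X;\hat Y|W)\ge I(X;\hat Y|O(t,0))-I(X;T|O(t,0))\ge\frac{\kappa t}2\big(\Lambda-(2+b)\epsilon n\big)-o(n).\tag{10}$$
The left side is at most $H(X|S,U,T)$. Taking $\epsilon$ small proves the first claim.

The left side of (10) is also at most $\frac{\kappa t}2\operatorname{mmse}(X|W)$, so
$$\operatorname{mmse}(X|W)\ge\Lambda-(2+b)\epsilon n-o(n).$$
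The observation $W$ contains all of $Y$ except $V_1$. The coefficient of $V_1$ in $X-\xi$ is at most $1/2$, and $\operatorname{mmse}(V_1|W)\le tnb$. By the triangle inequality,
$$\sqrt{\operatorname{mmse}(\xi|W)}\ge\sqrt{\operatorname{mmse}(X|W)}-\tfrac12\sqrt{tnb}.$$
Since $\operatorname{mmse}(X|W)\le nb$, this gives $\operatorname{mmse}(\xi|W)\ge\operatorname{mmse}(X|W)-nb\sqrt t$. Hence
$$\mathcal E(O(t_*,0),T)\le\mathcal E(W)=\|\xi\|^2-\operatorname{mmse}(\xi|W)\le(2+2b)\epsilon n+o(n).$$
As $\epsilon$ is arbitrary, the first part of (9) follows. The second part follows by exchanging the two parties. ∎

*4) Induction over the steps:* By (9) and the monotonicity of $\mathcal E$, the empty transcript $T_0$ is blind.

Suppose that $T_j$ is blind and that party 2 speaks next. Since $O(t_1,0)$ contains $(S,U,Y_2)$, we have the Markov chain
$$\xi\;-\;(O(t_1,0),T_j)\;-\;(O(t_1,t_2),T_{j+1}).$$
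By (9), $T_{j+1}$ is blind. If party 1 speaks next, use $O(0,t_2)$ instead.

Thus $T_J$ is blind. The first claim of Lemma 3.4 now contradicts (5), which proves Proposition 3.1. ∎

### C. DF Achievable Rate

**Proposition 3.2.** *If every slot has at most one possible listener, and $C_{lD}\ge\max_kC_k$ for all $l$, then $C_1^{\rm del}=C_1^{\rm rnd}=C_{\rm coop}$.*

*Proof:* In slot $k$, the source uses a code of rate just below $C_k$ for the fading channel to the only possible listener. That relay decodes the message and forwards it. The converse is the broadcast cut. ∎

**Remark 3.2.** Theorem 3.1 and Proposition 3.2 together give the characterization stated in Section I. The schedule of [1] falls under Proposition 3.2. If the two relays instead exchange roles on each symbol independently, with an arbitrarily small positive probability, then Theorem 3.1 applies. The link rates needed to attain $C_{\rm coop}$ with bounded delay then jump from finite to infinite.

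## IV. One-Side Conferencing

Consider random alternation with $C_{21}=C_{1D}=0$ and $C_{2D}\ge C_{\rm coop}$, where now
$$C_{\rm coop}=q\,\mathcal C(\gamma_1)+(1-q)\,\mathcal C(\gamma_2).$$
Let $C^{\rm one}$ be the capacity with no restriction on delay. If the source knew the states, DF would achieve $C_{\rm coop}$ whenever $C_{12}\ge q\,\mathcal C(\gamma_1)$. Without that knowledge, Theorem 3.1 gives $C^{\rm one}<C_{\rm coop}$ for every finite $C_{12}$. When relay 1 is the weaker relay, the gap can be quantified.

**Theorem 4.1.** *If $0<\gamma_1<\gamma_2$, then for every $C_{12}\ge0$,*
$$\frac{\gamma_1}{8(1+\gamma_1)^2(1/q+\theta)}\,e^{-2C_{12}/q}\;\le\;C_{\rm coop}-C^{\rm one}\;\le\;q\,\mathcal C\big(\gamma_1e^{-2C_{12}/q}\big),\tag{11}$$
*where*
$$\theta=\frac{1+\gamma_2}{(1-q)(1+\gamma_1)(\gamma_2-\gamma_1)}.$$

*Proof:* For the right inequality, use CF [18] with a Gaussian input. Relay 1 quantizes the symbols that it hears with additive Gaussian noise of variance $\sigma^2$, where $q\,\mathcal C((1+\gamma_1)/\sigma^2)=C_{12}$. Relay 2 can then decode and forward at every rate below
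$$q\,\mathcal C\Big(\frac{\gamma_1}{1+\sigma^2}\Big)+(1-q)\,\mathcal C(\gamma_2)=C_{\rm coop}-q\,\mathcal C\big(\gamma_1e^{-2C_{12}/q}\big).$$
The left inequality is proved in Appendix C. ∎

**Remark 4.1.** Include the state in each relay's output. The bound of [11, Proposition 1] for this channel is
$$R\le I(X;Y_1,Y_2)-I(V;Y_2|Y_1)-I(X;Y_1|V,Y_2),$$
maximized over input laws and over $p(v|x,y_1)$ with $I(V;Y_1)-I(V;Y_2)\le C_{12}$.

Take $X$ Gaussian. Let $V=(S,X)$ when relay 1 listens, and $V=S$ otherwise. Both subtracted terms vanish, and the constraint becomes $q\,\mathcal C(\gamma_1)\le C_{12}$. Above this rate, that bound and the cut-set bound both equal $C_{\rm coop}$. Theorems 3.1 and 4.1 are strictly stronger there.

## V. Numerical Results

Let $q=1/2$, $\gamma_1=0$ dB, and $\gamma_2=10$ dB, so that $C_{\rm coop}\approx0.773$ nats. The bounds in Remark 4.1 allow a zero gap for all $C_{12}\ge0.174$ nats. Table I evaluates (11).

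**Table I.** Bounds on $C_{\rm coop}-C^{\rm one}$, in nats per channel use.

| $C_{12}$ | Lower bound | Gap of CF |
|---|---|---|
| 0.25 | $3.5\times10^{-3}$ | $7.9\times10^{-2}$ |
| 0.5 | $1.3\times10^{-3}$ | $3.2\times10^{-2}$ |
| 1 | $1.7\times10^{-4}$ | $4.6\times10^{-3}$ |
| 2 | $3.2\times10^{-6}$ | $8.4\times10^{-5}$ |

For these parameters, the two sides of (11) differ by a factor of less than 26. Hence CF matches any one-side scheme if its conferencing rate is increased by $\frac14\log26<0.82$ nats.

## VI. Conclusion

With bounded delay or a bounded number of rounds, finite link rates attain full cooperation on the Gaussian first hop only when the source can name the sole listener. It is not enough that each symbol has just one listener. For random alternation with one-side conferencing from the strictly weaker relay, the loss has exact order $e^{-2C_{12}/q}$.

Two questions remain. The gap in Theorem 3.1 comes from a compactness argument and is not explicit. It may also vanish as $d$ or $r$ grows, so the theorem does not exclude two-side schemes that use both unbounded delay and unboundedly many rounds.

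## Appendix A: Proof of Lemma 3.1

Let $P$ be the law of $Y_0$, and let $Q=\mathcal N(0,(1+\gamma)I)$. The score of $P$ at $y$ is $\sqrt\gamma\,\mathbb E[X_0|Y_0=y]-y$. The Fisher information of $P$ relative to $Q$ is therefore $\gamma v_\gamma(\mu)$. Talagrand's inequality [19] and the Gaussian logarithmic Sobolev inequality [20] give
$$W_2^2(P,Q)\le2(1+\gamma)D(P\|Q)\le(1+\gamma)^2\gamma\,v_\gamma(\mu),\tag{12}$$
where $W_2$ is the quadratic Wasserstein distance. Since $\gamma\ge\gamma_->0$, (6) and (12) yield
$$v_{\gamma'}(\mu)\le\|X_0\|^2+b\le c\,(1+v_\gamma(\mu)),\tag{13}$$
with $c$ depending only on $b$, $\gamma_-$, and $\gamma_+$.

Suppose that the lemma fails. Then there are $\mu_j,\gamma_j,\gamma_j'$ with $v_{\gamma_j'}(\mu_j)>jv_{\gamma_j}(\mu_j)+\epsilon$. By (13), $v_{\gamma_j}(\mu_j)\to0$. Pass to a subsequence on which $\gamma_j$ converges and $\gamma_j'\to\gamma'$.

By (12), the output laws converge in $W_2$ to a Gaussian law. Dividing their characteristic functions by that of the noise shows that $\mu_j\to\mathcal N(0,I)$ weakly. The second moments of $\mu_j$ converge to $b$.

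Let $I_j(x)$ and $M_j(x)$ be the mutual information and the MMSE for input $\mu_j$ at SNR $x$. Lower semicontinuity of mutual information and the Gaussian upper bound give $I_j(x_j)\to b\,\mathcal C(x)$ whenever $x_j\to x$. Since $M_j$ is nonincreasing, for every $h>0$,
$$\liminf_jM_j(\gamma_j')\ge\lim_j\frac2h\big[I_j(\gamma_j'+h)-I_j(\gamma_j')\big]=\frac bh\log\frac{1+\gamma'+h}{1+\gamma'}.$$
As $h\downarrow0$, the right side tends to $b/(1+\gamma')$. Then (6) gives $v_{\gamma_j'}(\mu_j)\to0$, which is a contradiction. ∎

## Appendix B: Proof of Lemma 3.3

Write $E=E_1$, $V=V_1$, $\gamma_*=\gamma_1(s_1)$, and $\Gamma_*=\Gamma(s_1)$. Set
$$m=nb\,\pi(s_1),\qquad a=\frac{\sqrt{\gamma_*}}{1+\Gamma_*},\qquad \omega=\frac{\gamma_*}{1+\Gamma_*}.$$
Thus $m$ is the expected dimension of $V$, and $\|\xi_E\|^2\le m/(1+\Gamma_*)$. Below, $c$ denotes constants that depend only on the channel and on $b$.

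We may decrease $t_0$, so assume $t_0\le1$. Fix $\beta\in(0,1)$ and a positive integer $F$, and put
$$\mathcal T=\{2^{-j}t_0:0\le j<F\},\qquad \tau=\beta^3\min\mathcal T.$$
For $0<u\le1$, define
$$W_u=(O(u,\tau),T),\qquad M(u)=\operatorname{mmse}(V|W_u)=mu\,(1-g(u)).$$
Estimating $V$ by $V^u$ shows that $0\le g\le1$.

Let $W$ be side information that contains $S$, with $(V,W)$ independent of $B_1$. In this parametrization, the I-MMSE relation reads
$$I(V;V^{u_0}|V^t,W)=\frac12\int_{u_0}^t\operatorname{mmse}(V|V^u,W)\,\frac{du}{u^2}.\tag{14}$$

*Step 1: The rate constraint.* Apply (14) with and without $T$, and subtract. This gives
$$\frac12\int_{u_0}^1\big[\operatorname{mmse}(V|O(u,\tau))-M(u)\big]\frac{du}{u^2}=I(V^{u_0};T|O(1,\tau))\le I(Y;T|S,U)\le An.$$
Conditioning on $X$ shows that $\operatorname{mmse}(V|O(u,\tau))\ge mu/(1+u)\ge m(u-u^2)$. Hence
$$\int_0^1g(u)\,\frac{du}u\le G,\qquad\text{where } G=1+\frac{2A}{b\,\pi(s_1)}.$$
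Since $\sum_{t\in\mathcal T,\,t\ge u}1/t\le2/u$, some $t\in\mathcal T$ satisfies
$$\int_0^tg(u)\,du\le\frac{2G}F\,t.\tag{15}$$
Fix this $t$.

*Step 2: The unresolved part of $V$ is correlated with $X$.* Let $\beta t\le u\le t$, and put $e=V-\mathbb E[V|W_u]$. A direct computation gives
$$\mathbb E\langle V,\xi_E\rangle=a\,\pi(s_1)(\|X\|^2-nb)=o(n).$$
Moreover, $|\mathbb E\langle\mathbb E[V|W_u],\xi_E\rangle|\le\|V\|\sqrt{\mathcal E(W_u)}=o(n)$, because $T$ is blind. By the monotonicity of $\mathcal E$, this holds uniformly for $u\ge\beta\min\mathcal T$. Thus $\mathbb E\langle e,\xi_E\rangle=o(n)$.

Write $X_E=\xi_E+aV+a'Y_{2,E}$, where $0\le a'\le1/2$. The observation $W_u$ contains a version $\tilde Y$ of $Y_{2,E}$ that is either exact or perturbed by independent noise of variance $\tau$. Let
$$\zeta=X_E-aV^u-a'\tilde Y.$$
This is a function of $(X,W_u)$. Since $e$ is orthogonal to functions of $W_u$,
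$$\mathbb E\langle e,\zeta\rangle=\mathbb E\langle e,X_E\rangle\ge aM(u)-m\sqrt{u\tau}-o(n).$$
Also, $\|\zeta\|^2\le m\big(1/(1+\Gamma_*)+u+\tau\big)$.

For every real $\lambda$,
$$M(u)-\operatorname{mmse}(V|W_u,X)=\|\mathbb E[e|W_u,X]\|^2\ge2\lambda\,\mathbb E\langle e,\zeta\rangle-\lambda^2\|\zeta\|^2.$$
Take $\lambda=\sqrt{\gamma_*}\,u$. Since $\tau\le\beta^2u$, we obtain
$$\frac{M(u)-\operatorname{mmse}(V|W_u,X)}{u^2}\ge\omega m\,(1-2g(u))-cn(\beta+t)-o(n).$$

By data processing and the chain rule,
$$I(X;V|W_t)\ge I(X;V^{\beta t}|W_t)=I(V;V^{\beta t}|W_t)-I(V;V^{\beta t}|W_t,X).$$
Applying (14) to both terms and using (15) gives
$$I(X;V|W_t)\ge\tfrac12\omega mt-cnt\,(\beta+t+G/F)-o(n).\tag{16}$$

*Step 3: Removing the noise of party 2.* We use the standard fact [21] that public discussion does not increase the mutual information between the parties:
$$I(V_1;V_2|O(t,\tau),T)\le I(V_1;V_2|O(t,\tau)).$$
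Indeed, a message of party 1 is independent of $V_2$ given $V_1$, $O(t,\tau)$, and the earlier messages, so conditioning on it cannot increase this information. The same holds for party 2.

Since $V_1$ and $V_2$ are independent given $(X,O(t,\tau))$, the right side is at most $I(X;V_2|O(t,\tau))\le cn\tau$. The chain rule now gives
$$I(X;V|O(t,0),T)=I(X;V|W_t,V_2)\ge I(X;V|W_t)-cn\tau.\tag{17}$$

*Step 4: Conclusion.* Passing from $V^t$ to $V$ raises the SNR on $E$ by at most $\gamma_*t$. Therefore
$$I(X;V|O(t,0))\le\tfrac12\gamma_*t\operatorname{mmse}(X_E|O(t,0))\le\tfrac12\omega mt+cnt^2.\tag{18}$$
The transcript $T$ is independent of $X$ given $(O(t,0),V)$. Combining (16)–(18), we obtain
$$\begin{aligned}I(X;T|O(t,0))&=I(X;V|O(t,0))-I(X;V|O(t,0),T)\\&\le cnt\,(\beta+t_0+G/F)+o(n).\end{aligned}$$
Choose $\beta$ and $t_0$ small and $F$ large, so that $c(\beta+t_0+G/F)<\eta$. This proves (8). ∎

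## Appendix C: Proof of the Converse in Theorem 4.1

Let $n$ now denote the total number of symbols. Let $T$ be everything that relay 1 sends. It is a function of $(S,Y_1)$, and $H(T)\le nbC_{12}$. Define
$$\Delta=C_{\rm coop}-\frac1{nb}I(X;Y_2,T|S).$$
By Fano's inequality, it suffices to prove the lower bound in (11) for $\Delta$.

Let $E$ be the set of symbols heard by relay 1. Put $V=Y_{1,E}$, $m=nbq$, and $a=\sqrt{\gamma_1}/(1+\gamma_1)$. Since $T$ and $Y_2$ are independent given $(X,S)$,
$$I(X;Y_2,T|S)\le I(X;Y_2|S)+I(X;V|S)-I(X;V|S,T).$$
It follows that
$$nb\Delta\ge I(X;V|S,T).\tag{19}$$

*Step 1: The excess of relay 1.* Let $\mu_i$ be the conditional law of $X_i$ given $(S_j,Y_{1,j})_{j\ne i}$. The pair $(X_i,\mu_i)$ is independent of $S_i$. The normalized excess therefore satisfies
$$v:=\frac1m\big\|\mathbb E[\xi_E|S,V]\big\|^2=\frac1{nb}\sum_i\mathbb E\,v_{\gamma_1}(\mu_i).$$

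Let $\phi_\gamma(\mu)$ be the divergence of the law of $\sqrt\gamma X_0+Z$ from $\mathcal N(0,(1+\gamma)I)$. Let $Q$ be the output law for an i.i.d. standard Gaussian input. The power constraint and the chain rule for divergence give
$$nb\Delta\ge nbC_{\rm coop}-I(X;Y|S)\ge D(P_{Y|S}\|Q_{Y|S}|P_S)\ge(1-q)\sum_i\mathbb E\,\phi_{\gamma_2}(\mu_i).$$
The last step conditions $Y_2$ on $Y_1$ and uses that $Q_{Y|S}$ is a product law.

By (6) and the I-MMSE relation, $\phi_\gamma=\frac12\int_0^\gamma v_x\,dx$. This is the mismatched estimation formula of [22]. Next, represent the observation at SNR $x$ as $xX_0+B(x)$, where $B$ is a Brownian motion. Then $(1+x)^2v_x$ is the squared norm of $\mathbb E[X_0-B(x)\,|\,xX_0+B(x)]$. This process is a martingale in $x$, so $(1+x)^2v_x$ is nondecreasing.

Integrating over $[\gamma_1,\gamma_2]$ gives
$$\phi_{\gamma_2}\ge\frac{(1+\gamma_1)(\gamma_2-\gamma_1)}{2(1+\gamma_2)}\,v_{\gamma_1}.$$
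Consequently,
$$v\le2\theta\Delta.\tag{20}$$

*Step 2: The information left at relay 1.* Let $W_x$ consist of $(S,T)$ and an independent Gaussian observation of $V$ at SNR $x$. Define
$$M(x)=\frac1m\operatorname{mmse}(V|W_x),\qquad P(x)=\frac1{2\pi e}\exp\Big(\frac2mh(V|W_x)\Big).$$
The Gaussian entropy bound gives $P\le M\le1/x$, and the I-MMSE relation gives $P'=-MP$. Since $h(V|S,T)\ge h(V|S,X)-H(T)$, we have $P(0)\ge e^{-2C_{12}/q}$.

Let $e=V-\mathbb E[V|W_x]$. We have $X_E=aV+\xi_E$, and $\xi_E-(S,V)-W_x$ is a Markov chain. Hence
$$\mathbb E\langle e,X_E\rangle\ge m\big(aM-\sqrt{Mv}\big).$$
Whenever $P(x)\ge4v/a^2$, the right side is at least $maM/2$. Since $\|X_E\|^2\le m$, the Cauchy–Schwarz inequality then gives
$$\operatorname{mmse}(V|W_x)-\operatorname{mmse}(V|W_x,X)\ge\frac{ma^2M^2}4\ge-\frac{ma^2}4P'(x).$$

The left side is nonnegative for all $x$. By the I-MMSE relation and data processing, half its integral is at most $I(X;V|S,T)$. Integrating over the range where $P\ge4v/a^2$, we obtain
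$$I(X;V|S,T)\ge m\Big(\frac{a^2P(0)}8-\frac v2\Big).$$
If that range is empty, this inequality is trivial.

Together with (19) and (20), it gives
$$\Big(\frac1q+\theta\Big)\Delta\ge\frac{a^2}8\,e^{-2C_{12}/q},$$
which is the left inequality in (11). ∎

## References

[1] C. Huang and S. Cui, "On the alternative relaying diamond channel with conferencing links," arXiv:1202.0607, 2012.

[2] B. Schein and R. Gallager, "The Gaussian parallel relay network," in *Proc. IEEE ISIT*, 2000.

[3] F. Xue and S. Sandhu, "Cooperation in a half-duplex Gaussian diamond relay channel," *IEEE Trans. Inf. Theory*, 2007.

[4] H. Bagheri, A. S. Motahari, and A. K. Khandani, "On the capacity of the half-duplex diamond channel," arXiv:0911.1426, 2009.

[5] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, 1983.

[6] C. Huang, J. Jiang, and S. Cui, "On the achievable rates of the diamond relay channel with conferencing links," arXiv:1101.1515, 2011.

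[7] T. M. Cover, "The capacity of the relay channel," in *Open Problems in Communication and Computation*, Springer, 1987.

[8] X. Wu, L. P. Barnes, and A. Özgür, "'The capacity of the relay channel': Solution to Cover's problem in the Gaussian case," *IEEE Trans. Inf. Theory*, 2019.

[9] Y. Bai, X. Wu, and A. Özgür, "Information constrained optimal transport: From Talagrand, to Marton, to Cover," arXiv:2008.10249, 2020.

[10] J. Liu, "Minoration via mixed volumes and Cover's problem for general channels," *Probab. Theory Related Fields*, 2022.

[11] A. El Gamal, A. Gohari, and C. Nair, "A strengthened cutset upper bound on the capacity of the relay channel and applications," *IEEE Trans. Inf. Theory*, 2022; arXiv:2101.11139.

[12] R. K. Farsani and W. Yu, "Capacity bounds for broadcast channels with bidirectional conferencing decoders," arXiv:2406.20019, 2024.

[13] D. Gündüz, Y. Liu, and Y. Liu, "An improved upper bound on the capacity of the primitive diamond relay channel," arXiv:2610.12034, 2026.

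[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[15] M. Peleg, A. Sanderovich, and S. Shamai, "On extrinsic information of good binary codes operating over Gaussian channels," *Eur. Trans. Telecommun.*, 2007.

[16] C. Méasson, A. Montanari, T. Richardson, and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[17] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, 2022.

[18] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[20] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[21] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, 1993.

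[22] S. Verdú, "Mismatched estimation and relative entropy," *IEEE Trans. Inf. Theory*, 2010.
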